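# VERIFYING TIGHTNESS OF UPPER BOUNDS IN STRUCTURAL LABELING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a polynomial algorithm can either solve a (max,+) problem or establish that its upper bound is not tight. Fix a finite label set, any family of rational quality functions of bounded arity (hard constraints allowed), and any level of the Sherali–Adams hierarchy. We prove that the task is polynomial if a cyclic operation preserves the optimal labelings of all tight problems, and NP-hard otherwise. For finite families of finite-valued functions, the same dichotomy holds for every efficiently computable compact semialgebraic relaxation closed under products and composition. This includes every Lasserre level, where the hard instances may need algebraic weights. For such families and the basic LP bound we also determine, assuming P≠NP, when nearly tight problems can be solved nearly optimally. We apply the criterion to supermodular decomposition over an arbitrary finite lattice of labels.

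**Introduction.** Many methods for MAP estimation in Markov random fields compute an upper bound on a sum of local qualities. A labeling that attains the bound is optimal. However, problems with a tight bound form a solvable subclass only if such a labeling can be found.

Shekhovtsov [1] drew attention to a contrast. Verifying tightness is hard for the tree decomposition bound, but polynomial for his supermodular decomposition (Statement 2 of [1], given there without proof). Both bounds apply to NP-hard problems. We show that one algebraic condition accounts for this difference. It settles the question for arbitrary families of quality functions under the standard linear bounds, and for finite, finite-valued families under the standard semidefinite bounds.

**Problem formulation.** Fix a finite set $K$ of labels and an integer $r$. A *language* $\Gamma$ is a set of functions $g:K^{r(g)}\to\mathbb Q\cup\{-\infty\}$ with $r(g)\le r$. It is *finite-valued* if $-\infty$ does not occur.

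Let $T$ be a finite set of objects. A *place* over $T$ is a pair $e=(g,\sigma)$ with $g\in\Gamma$ and $\sigma\in T^{r(g)}$. Write $g_e=g$ and $k_e=(k_{\sigma_1},\dots,k_{\sigma_{r(g)}})$ for a labeling $k\in K^T$. A *problem* $q$ gives positive weights $q_e$ to finitely many places, called its *terms*, and zero to the others. With the convention $0\cdot(-\infty)=0$, put

$$Q(k)=\sum_e q_e\,g_e(k_e),\qquad \Phi(q)=\max_k Q(k),\qquad \mathrm{OPT}(q)=\operatorname{Arg\,max}_k Q(k).$$

Algorithms receive the functions as tables. Their input weights are rational unless stated otherwise.

**Definition 1.** Let $B(q)\ge\Phi(q)$ be an upper bound. A problem is *tight* if $B(q)=\Phi(q)>-\infty$. A *verifier* is an algorithm that, for every problem over $\Gamma$, either returns an optimal labeling or correctly reports that the problem is not tight.

Several individual cases are known. Tightness of Schlesinger's bound [2] is NP-complete for unrestricted pairwise functions [3]. It is polynomial for two labels [4]. Tightness of the semidefinite bound for MAX-CUT is NP-hard [5]. Further tractable cases follow from half-integral persistent relaxations [6].

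The general classifications in [7, 8] describe when a linear bound is tight for *every* problem over a language. The one in [9] describes when every problem can be solved in polynomial time. They do not address tight problems within an NP-hard language, and we know of no published classification of these for arbitrary languages.

An operation $s:K^m\to K$ *preserves* a set of tuples if, applied coordinatewise to $m$ members, it gives a member. It is *cyclic* if $s(a_1,\dots,a_m)=s(a_2,\dots,a_m,a_1)$. **Throughout, $p$ is a fixed prime greater than $|K|$.** For a set $\Delta$ of relations, $\mathrm{CSP}(\Delta)$ asks whether some labeling satisfies given constraints from $\Delta$. We use the CSP dichotomy in its cyclic form.

**Theorem 1 ([10–13]).** *Let $\Delta$ be a finite set of relations on $K$. If a cyclic operation of arity $p$ preserves them all, $\mathrm{CSP}(\Delta)$ is polynomial. Otherwise it is NP-complete.*

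Some ingredients below have close predecessors. Lemma 3 adapts the indicator problems of [8, 14]. Applying an operation to independent samples of a relaxed solution is used in [8], and iterating a cyclic operation in this way is studied in [15]. Deleting tuples by pinned relaxations is a form of singleton consistency, as in [16]. Our main additions are Lemma 2, which passes from tight problems to relaxed solutions of all problems, and Lemmas 5–6, which replace complementary slackness for nonlinear bounds.

**Upper bounds.** Let $A$ be a finite set. A *marginal vector from $T$ to $A$* is a family $\mu$ that assigns to each place $(g,\sigma)$ over $T$ a probability distribution on $A^{r(g)}$. We identify a map $T\to A$ with its family of point masses.

For $\mu$ from $T$ to $A$, $\mu'$ from $T$ to $A'$, and $\nu$ from $A$ to $A'$, define the product and the composition by

$$(\mu\otimes\mu')_e=\mu_e\otimes\mu'_e,\qquad (\nu\circ\mu)_{(g,\sigma)}=\sum_{\tau\in A^{r(g)}}\mu_{(g,\sigma)}(\tau)\,\nu_{(g,\tau)}. \tag{1}$$

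The product goes from $T$ to $A\times A'$, and the composition from $T$ to $A'$.

**Definition 2.** A *relaxation* is a system of sets $\mathcal R(T,A)$ of marginal vectors that contains all maps and is closed under both operations (1). Its bound is

$$B(q)=\sup_{\mu\in\mathcal R(T,K)}\langle q,\mu\rangle,\qquad \langle q,\mu\rangle=\sum_e q_e\sum_\tau\mu_e(\tau)g_e(\tau).$$

For a finite, finite-valued language, the relaxation is *regular* if:

- each $\mathcal R(T,K)$ is compact and semialgebraic over $\mathbb Q$;
- the minimum over $\mathcal R(T,K)$ of a maximum of given rational affine functions can be computed within $2^{-N}$, in time polynomial in $|T|$, $N$ and the size of these functions.

*Linear bounds.* The Sherali–Adams relaxation $\mathcal L_\ell$, $\ell\ge1$, uses auxiliary distributions $\mu_S$ on $A^S$ for $S\subseteq T$, $|S|\le\ell$, which agree under marginalization. The marginal of each $\mu_{(g,\sigma)}$ on any set of at most $\ell$ positions must be the one induced by $\mu_S$, where $S$ is the set of objects at these positions.

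For a product, take $\mu_S\otimes\mu'_S$ as the auxiliary distribution. For a composition, draw $a\in A^S$ from $\mu_S$, draw $b$ from $\nu_{a(S)}$, and return $b\circ a$. Thus $\mathcal L_\ell$ is a relaxation. Its bound is an LP of polynomial size even for infinite $\Gamma$, because unused places with the same $\sigma$ impose the same condition.

Level 1 is the basic LP, in which terms agree only on single objects. For pairwise functions, level 2 is LOCAL2 of [1]. The bound 2MARG of [1] is level 1 with the supermodular and submodular parts kept as separate terms.

*Semidefinite bounds.* The Lasserre relaxation $\mathcal S_d$ is $\mathcal L_{2d}$ with one more requirement. There must be vectors $x_{S,a}$, for $|S|\le d$ and $a\in A^S$, such that $\langle x_{S,a},x_{S',a'}\rangle$ is the probability under $\mu_{S\cup S'}$ of agreeing with both $a$ and $a'$.

A product has the vectors $x_{S,a}\otimes x'_{S,a'}$. If $\nu$ has vectors $y$, then $\nu\circ\mu$ has the vectors

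$$z_{S,a'}=\sum_{a,b:\ b\circ a=a'}x_{S,a}\otimes y_{a(S),b}.$$

So $\mathcal S_d$ is a relaxation. For finite, finite-valued languages it is regular by the ellipsoid method: the feasible set is bounded, and the uniform distribution on labelings gives an explicit point of its relative interior.

**Lemma 1 (Transport).** *For $\mu\in\mathcal R(T,A)$, define a problem $q^\mu$ with object set $A$ by*

$$q^\mu_{(g,\tau)}=\sum_\sigma q_{(g,\sigma)}\,\mu_{(g,\sigma)}(\tau).$$

*Then $\langle q^\mu,\nu\rangle=\langle q,\nu\circ\mu\rangle$ for all $\nu\in\mathcal R(A,K)$, and $B(q^\mu)\le B(q)$.*

**Proof.** The identity follows from (1) by exchanging the sums. The inequality holds because $\nu\circ\mu\in\mathcal R(T,K)$. □

In particular, renaming or identifying objects cannot increase the bound. Also, $B(q+q')\le B(q)+B(q')$.

**Operations on optimal labelings.** Fix a language and a relaxation.

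**Definition 3.** Let $\mathcal C$ be the set of operations that preserve $\mathrm{OPT}(q)$ for every tight problem $q$ with real weights. Let $\mathcal C_m$ be its part of arity $m$.

The set $\mathcal C$ contains the projections and is closed under composition. An operation $s:K^m\to K$ is also a labeling of the object set $K^m$. Hence, for $\mu^i\in\mathcal R(T,K)$,

$$s(\mu^1,\dots,\mu^m):=s\circ(\mu^1\otimes\dots\otimes\mu^m)\in\mathcal R(T,K).$$

For the projection $s=\mathrm{pr}_i$ this vector is $\mu^i$. When $B(q)$ is finite, write $d(\mu)=B(q)-\langle q,\mu\rangle$.

**Lemma 2 (Relaxed solutions).** *Let $s\in\mathcal C_m$, and let $q$ be any problem with finite bound, tight or not.*

*(a) If $d(\mu^i)=0$ for all $i$, then $d(s(\mu^1,\dots,\mu^m))=0$.*

*(b) If the relaxation is regular and $\sum_e q_e=1$, then*

$$d(s(\mu^1,\dots,\mu^m))\le C\max_i d(\mu^i)^\alpha, \tag{2}$$

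*where $C\ge1$ and $0<\alpha\le1$ do not depend on $q$ or on the $\mu^i$.*

**Proof.** Let $\omega=q^{\mu^1\otimes\dots\otimes\mu^m}$. By Lemma 1, $B(\omega)\le B(q)$ and $\langle\omega,\mathrm{pr}_i\rangle=\langle q,\mu^i\rangle$.

(a) All projections have quality $B(q)$ in $\omega$. So $\omega$ is tight and they are optimal. Then $s=s(\mathrm{pr}_1,\dots,\mathrm{pr}_m)$ is optimal too, and

$$\langle q,s(\mu^1,\dots,\mu^m)\rangle=\langle\omega,s\rangle=B(q).$$

(b) Problems on $K^m$ of total weight 1 form a fixed simplex. On it consider

$$G(\omega)=B(\omega)-\frac1m\sum_i\langle\omega,\mathrm{pr}_i\rangle,\qquad H(\omega)=B(\omega)-\langle\omega,s\rangle.$$

These functions are nonnegative, continuous and semialgebraic. By the definition of $\mathcal C$, $H$ vanishes wherever $G$ does. For such a pair on a compact semialgebraic set, the Łojasiewicz inequality [17, Corollary 2.6.7] gives $H\le C_0G^\alpha$ with $0<\alpha\le1$.

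Put $\beta=B(q)-B(\omega)\ge0$. The mean $\bar d$ of the $d(\mu^i)$ equals $\beta+G(\omega)$. The left side of (2) equals $\beta+H(\omega)\le\bar d+C_0\bar d^{\,\alpha}$. Since $\bar d$ is bounded, (2) follows. □

**Lemma 3 (Indicator problem).** *For each $m$ there is a tight problem $q^\circ$ on $K^m$ with $\mathrm{OPT}(q^\circ)=\mathcal C_m$. Its weights can be chosen rational for $\mathcal L_\ell$, and algebraic for a regular relaxation.*

**Proof.** For each $m$-ary $s\notin\mathcal C$, choose a tight problem and optimal labelings $k^1,\dots,k^m$ such that $s(k^1,\dots,k^m)$ is not optimal. Transport this problem along $t\mapsto(k^1_t,\dots,k^m_t)$. In the result all projections attain the bound, and $s$ does not.

Let $q^\circ$ be the sum of these finitely many problems. The projections attain the sum of their bounds. So $q^\circ$ is tight and the projections are optimal, while no $s\notin\mathcal C$ is optimal. Every $s\in\mathcal C_m$ is optimal by Definition 3.

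Now keep the terms and vary their positive weights. We need only that the projections attain the bound and that no $s\notin\mathcal C$ does. For $\mathcal L_\ell$ this is a finite system of rational linear inequalities, some strict, so it has a rational solution. For a regular relaxation it is a semialgebraic condition over $\mathbb Q$, so it has a real algebraic solution. □

View $\mathcal C_m$ as a relation of arity $|K|^m$. Any operation of arity at most $m$ that preserves this relation belongs to $\mathcal C$, as one sees by applying it to the projections.

**Lemma 4 (Hardness).** *If $\mathcal C_p$ has no cyclic operation, verification is NP-hard for problems that are sums of copies of the indicator problem of arity $p$.*

**Proof.** By the last remark and Theorem 1, $\mathrm{CSP}(\{\mathcal C_p\})$ is NP-complete. Given an instance with $M$ constraints, replace each by a copy of $q^\circ$. The sum $q$ satisfies $B(q)\le M\Phi(q^\circ)$. A labeling has quality $M\Phi(q^\circ)$ exactly when it satisfies all constraints.

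Thus a satisfiable instance gives a tight problem. If a verifier reports that $q$ is not tight, the instance is unsatisfiable. Otherwise the returned optimal labeling decides the instance. □

Suppose, on the other hand, that $c\in\mathcal C_p$ is cyclic. Let $u(a)=c(a,\dots,a)$, choose $j\ge1$ with $u^{2j}=u^j$, and put $K_0=u^j(K)$. Replacing $c$ by $u^{2j-1}\circ c$, we may assume

$$c(K^p)\subseteq K_0,\qquad c(a,\dots,a)=a\quad(a\in K_0). \tag{3}$$

Every nonempty set of labelings preserved by $c$ now meets $K_0^T$, and $c$ preserves each singleton of $K_0$. So for constraints of bounded arity preserved by $c$, Theorem 1 also lets us *find* a solution, by fixing objects one at a time.

**Tightness of linear bounds.**

**Theorem 2 (Linear dichotomy).** *Let $\Gamma$ be any language and let the relaxation be $\mathcal L_\ell$, with $\ell$ fixed. If $\mathcal C_p$ contains a cyclic operation, there is a polynomial verifier, and tightness can be decided in polynomial time. Otherwise both tasks are NP-hard under polynomial Turing reductions.*

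**Proof.** Let $c$ be as in (3). Solve the LP. If $B(q)=-\infty$, the problem is not tight.

Otherwise, for each distribution $\mu_e$ or $\mu_S$ in the LP, compute the set $R_e$ or $R_S$ of tuples that have positive probability in some optimal solution. This takes polynomially many LPs. The only inequalities defining the polytope are nonnegativity constraints. Its optimal face is therefore obtained by setting all other probabilities to zero. Consequently,

$$Q(k)=B(q)\iff k_e\in R_e\text{ and }k_S\in R_S\text{ for all }e,S. \tag{4}$$

By averaging, choose an optimal $\mu$ that is positive on all these sets. By Lemma 2(a), $c(\mu,\dots,\mu)$ is optimal, together with its auxiliary distributions. Hence $c$ preserves every $R_e$ and $R_S$. Their arities are at most $\max(r,\ell)$, so (4) can be solved in polynomial time.

If there is no cyclic operation, Lemmas 3 and 4 give hardness of verification with rational weights. In that reduction, the CSP instance is satisfiable exactly when $B(q)=M\Phi(q^\circ)$ and $q$ is tight. Since $B(q)$ is computable, deciding tightness is NP-hard as well. □

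For languages with values in $\{0,-\infty\}$, tightness is satisfiability. So any proof of Theorem 2 must include a CSP dichotomy.

**Local characterization of optimality.** For semidefinite bounds, (4) can fail. For example, with $k_t=\pm1$, the quality $-(\sum_t a_tk_t)^2$ is bounded by 0 at the first semidefinite level, and attaining 0 is a partition problem. The next two lemmas show that a cyclic operation rules out such global conditions.

Let $c$ be cyclic and satisfy (3). Let $A\subseteq K_0^{r'}$, $r'\le r$, be preserved by $c$. Extend $c$ multilinearly to $\mathbb R^A$:

$$c(m_1,\dots,m_p)(a)=\sum_{c(a_1,\dots,a_p)=a}m_1(a_1)\cdots m_p(a_p).$$

Call a partition of $A$ *compatible* if the blocks of $a_1,\dots,a_p$ determine the block of $c(a_1,\dots,a_p)$.

**Lemma 5.** *Take any family, possibly empty, of compatible partitions of $A$. Let $J\subseteq\mathbb R^A$ consist of the vectors with sum zero on every block. Then the vectors $c(m_1,\dots,m_p)$ with all $m_i\in J$ span $J$.*

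**Proof.** These vectors lie in $J$, because their sum over a block is a sum of products of block sums.

Let $J_{\mathbb Z}=J\cap\mathbb Z^A$ and $m\in J_{\mathbb Z}$. Since $p$ is prime, nonconstant tuples $(a_1,\dots,a_p)$ form rotation orbits of size $p$. Members of one orbit contribute equally to $c(m,\dots,m)$. By (3) and Fermat's theorem,

$$c(m,\dots,m)(a)\equiv m(a)^p\equiv m(a)\pmod p.$$

Thus $m-c(m,\dots,m)\in pJ_{\mathbb Z}$.

Let $J'$ be the subgroup generated by all $c(m,\dots,m)$ with $m\in J_{\mathbb Z}$. Multiplication by $p$ is surjective on the finitely generated abelian group $J_{\mathbb Z}/J'$, so this group is finite. Since $J_{\mathbb Z}$ spans $J$, so does $J'$. □

Now let $A_1,\dots,A_n$, $n\ge2$, be nonempty sets of this kind. For each $u<v$, let $S_{uv}\subseteq A_u\times A_v$ be preserved by $c$. Regard it as a bipartite graph and assume it has no isolated vertices.

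A *profile* is a tuple $x=(x_1,\dots,x_n)$ of probability distributions on these sets such that

$$x_u(X)=x_v(Y)\quad\text{for every connected component }(X,Y)\text{ of every }S_{uv}. \tag{5}$$

Let $P$ be the least power of $p$ with $P\ge n$. Let $c^*$ be the $P$-ary operation obtained by composing $c$ along a complete $p$-ary tree.

**Lemma 6 (From local to global).** *Let $\mathcal W$ be a set of profiles such that each edge $(a,b)$ of each $S_{uv}$ has an $x\in\mathcal W$ with $x_u(a)=x_v(b)=1$. Suppose that $L(x)=\sum_u\langle f_u,x_u\rangle$ satisfies*

$$|L(c^*(x^1,\dots,x^P))|\le\eta\qquad\text{for all }x^1,\dots,x^P\in\mathcal W. \tag{6}$$

*Then $|L(z)|\le2^{O(n^2)}\eta$ for every profile $z$. The implied constant depends only on $K$, $r$ and $c$.*

**Proof.** Suppose $a_i\in A_u$ and $b_i\in A_v$ lie in one component of $S_{uv}$, for each $i=1,\dots,p$. By repeating edges, join these pairs by walks of a common odd length. Applying $c$ gives a walk from $c(a_1,\dots,a_p)$ to $c(b_1,\dots,b_p)$. So the components define compatible partitions, and $c$ acts on them in the same way on both sides. In particular, $c$ maps profiles to profiles.

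We eliminate $f_1,f_2,\dots$ in turn. Suppose $f_1=\dots=f_{u-1}=0$ and (6) holds. Let $J\subseteq\mathbb R^{A_u}$ be the space of Lemma 5 for the partitions given by the graphs $S_{uv}$ with $v>u$. Fix an orthonormal basis of $J$.

By Lemma 5, each basis vector is a linear combination of values of $c$ on basis vectors. The absolute coefficients sum to $O(1)$, since only finitely many pairs $(A_u,J)$ can occur. By repeated substitution, it is also a combination of vectors $c^*(m_1,\dots,m_P)$, with all $m_i$ in the basis and absolute coefficients summing to $2^{O(n)}$.

Fix such $m_1,\dots,m_P$. For each $i$ we choose a linear combination $y^i$ of members of $\mathcal W$, with absolute coefficients summing to $O(1)$, such that

$$y^i_u=m_i,\qquad\text{and}\qquad y^i_i=0\ \text{ if }u<i\le n.$$

If $u<i\le n$, then $m_i$ sums to zero on each component of $S_{ui}$. So a spanning forest has bounded edge coefficients whose sums at the vertices are $m_i$ on $A_u$ and zero on $A_i$. Use these coefficients on the members of $\mathcal W$ that belong to the edges. For other $i$, combine members whose $u$-th distributions are point masses.

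The vector $c^*(y^1,\dots,y^P)$ has component $c^*(m_1,\dots,m_P)$ at $u$. Its component at each $v>u$ is zero, because $y^v_v=0$. Multilinearity and (6) give

$$|\langle f_u,c^*(m_1,\dots,m_P)\rangle|\le2^{O(n)}\eta.$$

Hence the orthogonal projection $f'$ of $f_u$ onto $J$ has norm at most $2^{O(n)}\eta$.

The remainder $f_u-f'$ is a combination of indicators of sets $X$ from components $(X,Y)$ of the graphs $S_{uv}$, $v>u$. Move each of them to $f_v$ as the indicator of $Y$. By (5), this does not change $L$ on profiles. Then discard $f'$.

Now $f_u=0$, and $L$ has changed by at most $2^{O(n)}\eta$ on every profile. Thus (6) holds again, with $\eta$ multiplied by $2^{O(n)}$. After $n$ steps $L$ is zero, and the total change is at most $2^{O(n^2)}$ times the original $\eta$. □

**Tightness of general bounds.**

**Theorem 3 (General dichotomy).** *Let $\Gamma$ be finite and finite-valued, and let the relaxation be regular, for example $\mathcal S_d$ with $d$ fixed.*

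*(a) If $\mathcal C_p$ contains a cyclic operation, there is a polynomial verifier. This holds for rational weights and for weights in any fixed real number field.*

*(b) Otherwise verification is NP-hard for weights in some fixed real number field.*

**Proof.** Part (b) follows from Lemmas 3 and 4.

For (a), take $c$ as in (3). Scale so that all $|g|\le1$ and $\sum_e q_e=1$. Number the terms $1,\dots,n$, splitting one if necessary so that $n\ge2$. From the input size we can compute a number $\gamma\ge2^{-\mathrm{poly}}$ such that distinct qualities differ by at least $\gamma$. For rational weights, clear denominators. In a fixed number field, also use that the norm of a nonzero algebraic integer is a nonzero integer. The precision $\theta=2^{-N}$ will be chosen below.

*The algorithm.* For $u<v$, let $E_{uv}$ be a bipartite graph between all label tuples of term $u$ and all label tuples of term $v$. Initially it contains every pair of tuples over $K_0$. For an edge $(a,b)\in E_{uv}$, define the *defect* of $\mu\in\mathcal R(T,K)$ as the largest of

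$$d(\mu),\qquad 1-\mu_u(a),\qquad 1-\mu_v(b),\qquad |\mu_{u'}(X)-\mu_{v'}(Y)|.$$

Here $(X,Y)$ ranges over the components of all current graphs $E_{u'v'}$, including isolated vertices.

1. Compute the least defect for an edge within $\theta$, and delete the edge if the computed value exceeds $\theta$. Repeat until no edge can be deleted.
2. Let $S_{uv}$ be the closure of the final $E_{uv}$ under $c$. Find a labeling $z$ with $(z_u,z_v)\in S_{uv}$ for all $u<v$.
3. If $z$ exists, compute $B(q)-Q(z)$ within $\theta$, and return $z$ if the result is at most $\gamma/2$. In all other cases report that $q$ is not tight.

Regularity and Theorem 1 make these steps polynomial in $N$ and the input size. Algebraic coefficients and $B(q)$ are replaced by sufficiently accurate rational approximations. If $\theta\le\gamma/4$, a returned labeling is optimal, since $\Phi(q)-Q(z)<\gamma$. It remains to show that a labeling is returned whenever $q$ is tight.

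*Existence of $z$.* A tight problem has an optimal labeling $k\in K_0^T$. While all its edges $(k_u,k_v)$ are present, $k$ has defect zero for each of them. So none is deleted, and step 2 finds some $z$.

*Witnesses.* Each surviving edge has a witness $\mu\in\mathcal R(T,K)$ of defect at most $2\theta$. Consider the exact conditions on distributions $x_1,\dots,x_n$ that $x_u(a)=x_v(b)=1$ and that all components are balanced as in (5). They form a linear system of size $\mathrm{poly}(n)$ with coefficients $0,\pm1$, which $\mu$ violates by at most $2\theta$.

By Cramer's rule, the least violation of such a system is either zero or at least $2^{-\mathrm{poly}(n)}$. So the system is feasible for sufficiently large polynomial $N$. The standard LP proximity bound [18, Theorem 10.5] then gives an exact solution within $2^{\mathrm{poly}(n)}\theta$ of $(\mu_1,\dots,\mu_n)$. Call it a *rounded witness*. It need not come from $\mathcal R(T,K)$.

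Rounded witnesses give zero mass to isolated vertices. Therefore a tuple of term $u$ that is nonisolated in one graph is nonisolated in every graph involving $u$. After closure, all the $S_{uv}$ involving $u$ have the same projection $A_u$. Their components are unions of old components, so the rounded witnesses are profiles.

Each edge of $S_{uv}$ is obtained from edges of $E_{uv}$ by an expression in $c$ of depth at most $|K|^{2r}$. Apply the same expressions to the rounded witnesses. This gives a set $\mathcal W$ as required in Lemma 6.

*Quality of $z$.* Let $L(x)=B(q)-\langle q,x\rangle$, with the constant absorbed into $f_1$. Every vector in (6) is an expression in $c$ of depth $D=O(\log n)$, evaluated on rounded witnesses.

Evaluate the same expression on the original witnesses. By (2), the resulting $\nu\in\mathcal R(T,K)$ has $d(\nu)\le C^D(2\theta)^{\alpha^D}$. The expression has $\mathrm{poly}(n)$ leaves, and on distributions $c$ is 1-Lipschitz in each argument for the $\ell_1$ norm. So rounding changes the value by at most $2^{\mathrm{poly}(n)}\theta$.

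Since $\alpha^D\ge1/\mathrm{poly}(n)$, condition (6) holds with $\eta=2^{\mathrm{poly}(n)}\theta^{1/\mathrm{poly}(n)}$. The point masses of $z$ form a profile, so Lemma 6 gives

$$B(q)-Q(z)\le2^{\mathrm{poly}(n)}\,\theta^{1/\mathrm{poly}(n)}.$$

A polynomially large $N$ makes both this quantity and $\theta$ at most $\gamma/4$. Step 3 then returns $z$. □

**Nearly tight problems.** A small change in the weights can destroy exact tightness. For the basic LP we can also classify the approximate task. The relevant condition is the existence of operations $s$ and $s'$, of arities 3 and 4, with

$$\begin{aligned}s(b,a,a)&=s(a,b,a)=s(a,a,b)\\&=s'(b,a,a,a)=s'(a,b,a,a)=s'(a,a,b,a)=s'(a,a,a,b).\end{aligned} \tag{7}$$

A *loss function* is a nondecreasing function $h$ with $h(\varepsilon)\to h(0)=0$ as $\varepsilon\to0$. Consider CSP instances with constraint weights summing to 1. An algorithm is *robust* if, for some loss function $h$, it violates weight at most $h(\varepsilon)$ whenever some labeling violates weight at most $\varepsilon$.

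**Theorem 4 ([19–21]).** *If operations satisfying (7) preserve a finite set $\Delta$ of relations, then $\mathrm{CSP}(\Delta)$ has a robust polynomial algorithm. Otherwise it has none, unless P=NP.*

**Theorem 5 (Approximate dichotomy).** *Let $\Gamma$ be finite and finite-valued, let the relaxation be $\mathcal L_1$, and consider problems with $\sum_e q_e=1$. If $\mathcal C$ contains operations satisfying (7), there are a loss function $h$ and a polynomial algorithm that returns a labeling $z$ with*

$$B(q)-Q(z)\le h\bigl(B(q)-\Phi(q)\bigr).$$

*Otherwise there is no such algorithm, unless P=NP.*

**Proof.** Scale so that all $|g|\le1$, and put $m=|K|^r$. Suppose first that the operations exist.

*Bounded slacks.* LP duality gives functions $\lambda_{e,j}$ on $K$ with $g_e(\tau)\le\sum_j\lambda_{e,j}(\tau_j)$ and $B(q)=\sum_t\max\Lambda_t$. Here $\Lambda_t=\sum q_e\lambda_{e,j}$, summed over the positions $(e,j)$ occupied by $t$. Let $W_t$ be the sum of the $q_e$ over these positions.

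Lower the functions $\lambda_{e,j}$ one at a time as far as feasibility allows. The dual solution stays optimal. Each $\lambda_{e,j}$ now has oscillation at most 2, and each term has a tuple of zero slack. For a term $e=(g,\sigma)$ define

$$\rho_e(\tau)=\sum_j\lambda_{e,j}(\tau_j)-g(\tau)+\sum_j\frac{\max\Lambda_{\sigma_j}-\Lambda_{\sigma_j}(\tau_j)}{W_{\sigma_j}}.$$

Then

$$0\le\rho_e\le4r+2,\qquad d(\mu)=\sum_e q_e\langle\rho_e,\mu_e\rangle\quad\text{for all }\mu\in\mathcal L_1(T,K). \tag{8}$$

*Choosing the constraints.* Suppose some labeling $k$ has $d(k)\le\varepsilon$, where $\varepsilon>0$ is small. Choose a rational $\delta=\Theta(\varepsilon^{\alpha/(2m)})$, with $\alpha$ valid in (2) for all of $\mathcal C_m$. By LP, maximize

$$\Psi(\mu)=\sum_e q_e\sum_\tau\min(\mu_e(\tau),\delta)\qquad\text{subject to }d(\mu)\le\varepsilon.$$

For a maximizer $\mu$, let $H_e=\{\tau:\mu_e(\tau)\ge\delta/2\}$. The point $(1-\delta)\mu+\delta k$ is feasible. Passing to it decreases each minimum by at most $\delta^2$. If $k_e\notin H_e$, it increases the minimum at $k_e$ by at least $\delta/2$. Hence the terms with $k_e\notin H_e$ have total weight at most $2m\delta$.

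Let $R_e$ be the closure of $H_e$ under $\mathcal C$. By Theorem 4 we find $z$ that violates the constraints $z_e\in R_e$ on weight at most $h_0(2m\delta)$, for a fixed loss function $h_0$.

*Quality of $z$.* Since $|H_e|\le m$, each member of $R_e$ is the value of some $s\in\mathcal C_m$ on tuples from $H_e$. It therefore has probability at least $(\delta/2)^m$ under $s(\mu,\dots,\mu)_e$. By (8) and (2),

$$\sum_{e:\,z_e\in R_e}q_e\rho_e(z_e)\le(2/\delta)^m\sum_{s\in\mathcal C_m}d(s(\mu,\dots,\mu))=O(\varepsilon^{\alpha/2}).$$

The other terms contribute at most $(4r+2)h_0(2m\delta)$ to $d(z)$. Both quantities tend to zero with $\varepsilon$.

We need not know $\varepsilon$. A nonzero LP gap is at least $2^{-\mathrm{poly}}$, so we try polynomially many powers of $1/2$. We also solve (4), whose relations are preserved by $\mathcal C$ by Lemma 2(a); this covers gap zero. We return the best labeling found.

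*Hardness.* If $\mathcal C$ has no operations satisfying (7), no such operations preserve the relation $\mathcal C_4$. Normalize its indicator problem $q^\circ$ to total weight 1. Replace each constraint of a weighted instance of $\mathrm{CSP}(\{\mathcal C_4\})$ by a correspondingly weighted copy of $q^\circ$.

If some labeling violates weight at most $\varepsilon$, then

$$\Phi(q^\circ)-2\varepsilon\le\Phi(q)\le B(q)\le\Phi(q^\circ).$$

An algorithm as in the theorem would return quality at least $\Phi(q^\circ)-2\varepsilon-h(2\varepsilon)$. Each violated constraint loses at least a fixed positive multiple of its weight. The algorithm would therefore be robust for $\mathrm{CSP}(\{\mathcal C_4\})$, and Theorem 4 gives P=NP. □

**Supermodular decomposition.** We return to the decomposition of [1], replacing the chain of labels by an arbitrary finite lattice $(K,\sqcap,\sqcup)$. Let $K^{\mathrm{op}}$ be $K$ with the order reversed. Let $\Gamma_K$ consist of all functions $K^2\to\mathbb Q\cup\{-\infty\}$ that are supermodular on $K\times K$ (first kind) or on $K\times K^{\mathrm{op}}$ (second kind). For a chain, the finite-valued members are the supermodular and submodular functions of [1]. For $|K|\ge2$, the language encodes MAX-CUT.

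Call an operation on $K$ *self-dual* if it is given by an expression in $\sqcap,\sqcup$ and is unchanged when these two symbols are interchanged.

**Theorem 6.** *For $\Gamma_K$ and $\mathcal L_1$, the set $\mathcal C$ consists exactly of the self-dual operations. Thus verification is polynomial if there is a cyclic self-dual operation of arity $p$, and NP-hard otherwise.*

**Proof.** Given $q$, define $F(k,k')$ as follows, keeping all weights. A term of the first kind on $(t,t')$ contributes $g(k_t,k_{t'})+g(k'_t,k'_{t'})$. A term of the second kind contributes $g(k_t,k'_{t'})+g(k'_t,k_{t'})$. Then $F$ is supermodular on $K^T\times(K^{\mathrm{op}})^T$, and $F(k,k)=2Q(k)$.

Also, $F(k,k')/2$ is the value of a point of $\mathcal L_1$ whose marginal at $t$ gives mass $1/2$ to each of $k_t$ and $k'_t$. So $F\le2B(q)$. For tight $q$, it follows that $k$ is optimal exactly when $(k,k)$ maximizes $F$.

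The maximizers of $F$ form a sublattice. A lattice expression acts as itself on the first component and as its dual on the second. Hence every self-dual operation preserves $\mathrm{OPT}(q)$.

Conversely, let $s\in\mathcal C_m$. The $\{0,-\infty\}$-indicator of a nonempty sublattice of $K\times K$ or $K\times K^{\mathrm{op}}$ is a tight problem with one term. So $s$ preserves all such sublattices.

Let $M$ be the sublattice of $K^{K^m}\times(K^{\mathrm{op}})^{K^m}$ generated by the pairs $(\mathrm{pr}_i,\mathrm{pr}_i)$. Every two coordinates of $(s,s)$ belong to the corresponding projection of $M$. A sublattice of a finite product of lattices is determined by its projections to pairs of coordinates [22]. Thus $(s,s)\in M$, which means that $s$ is self-dual. Theorem 2 completes the proof. □

**Corollary 1.** *For $\Gamma_K$ and $\mathcal L_1$, verification is polynomial for every finite modular lattice. It is NP-hard for a certain lattice with 19 elements.*

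**Proof.** By the modular law, $(x\sqcap(y\sqcup z))\sqcup(y\sqcap z)$ is self-dual. It returns the repeated argument whenever two arguments are equal. Every such majority operation generates a cyclic operation of each prime arity greater than $|K|$ [13]. This proves the first claim.

For the second, take the lattice of the 18 nonconstant monotone Boolean functions of $x,y,z$. Replace the majority function by a two-element chain, keeping its comparabilities with the other elements. The result $K$ is a lattice, and collapsing the chain is a homomorphism [23].

Boolean duality, extended by swapping the two new elements, is an order-reversing involution of $K$. Its only fixed points are $x,y,z$. A self-dual operation $s$ of arity $p$ commutes with this involution, so it preserves $\{x,y,z\}$.

Call $I\subseteq\{1,\dots,p\}$ *accepted* if the expression for $s$ takes the Boolean value 1 on the indicator of $I$. Evaluation at the three unit vectors gives homomorphisms from $K$ onto $\{0,1\}$, each sending exactly one of $x,y,z$ to 1. Hence exactly one part is accepted in every partition of $\{1,\dots,p\}$ into three possibly empty parts.

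The empty set is not accepted. A minimal accepted set must be a singleton, since otherwise it could be split into two nonempty parts, and neither these parts nor its complement would be accepted. If $s$ were cyclic, all singletons would be accepted. This contradicts the partition into $\{1\}$, $\{2\}$ and the rest. □

For a chain, the majority operation above clamps a labeling between two others, as in the partial optimality theorem of [1]. So the same operation explains why tightness is easy to verify there.

**Conclusion.** For a fixed label set, we have classified the verification of tightness for all languages of bounded arity under each Sherali–Adams bound. For finite, finite-valued languages, the classification covers every regular relaxation, and its algorithm needs only approximate values of the relaxation. For the basic LP, the stronger condition (7) governs nearly tight problems.

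Some cases remain open. Theorem 3 does not allow hard constraints, and its negative part may need irrational algebraic weights. Its verifier may also return an optimal labeling for a problem with a very small positive gap, so it does not decide exact equality with a semidefinite bound. Theorem 5 is proved only for the basic LP.
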